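\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\bp}{\bar p}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf The Blume-Emery-Griffiths neural network: synchronization by thermal noise and a threshold at $N^{2/3}$ patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two copies of the fully connected Blume-Emery-Griffiths network, with $N$ neurons, $p$ patterns and parallel dynamics, are started from different inputs. We ask how soon thermal noise can bring them into the same state, when $p\to\infty$ and $p/N$ stays below a small constant. If both copies receive the same auxiliary thermal fields, the time needed is $e^{\Theta(p)}$, up to a factor $\log N$. If their noises may be correlated in any causal way, a threshold appears: $O(\log N)$ steps suffice for $p\le N^{2/3}/\log^2N$, while for $p=N^\gamma$ with $2/3<\gamma<1$ the optimal time is $\exp N^{3\gamma-2+o(1)}$. The lower bounds hold at every positive temperature, for inputs whose overlap vectors are at least $p/N$ apart. The upper bounds hold at high temperature for all inputs, and at low temperature for inputs near a stored pattern. The fast coupling uses a small set of neurons to absorb the fluctuations of all overlaps at once.
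\end{abstract}

\section{Introduction}

The parallel dynamics of the Blume-Emery-Griffiths (BEG) network at positive temperature was analysed by Boll\'e, Busquets Blanco, Shim and Verbeiren \cite{BBSV}, by a signal-to-noise method and by generating functionals. The relation between the two methods was later clarified for the Little-Hopfield model \cite{BBV}. The first method makes the dynamics deterministic by means of auxiliary thermal fields \cite{PZ}, which are averaged out at the end. Before this average is taken, one realization of the fields drives all inputs at once. It is therefore natural to ask when two inputs fall onto the same trajectory, and whether a better way of sharing the noise makes this happen sooner. Both answers turn out to be governed by the number $p$ of stored patterns.

The evolution of two copies under a common noise is known as damage spreading \cite{De}. For neural networks it has been studied by mean-field and cavity methods \cite{Bo,NB}. Its connection with the coupling of Markov chains is explained in \cite{BCK,HK}, where the coupling time of lattice spin glasses under a common noise is measured numerically. These works fix the way in which the noise is shared. The closest result about all possible ways is that of Kumar and Ramesh \cite{KR}, who showed that every causal coupling of the rapidly mixing Jerrum-Sinclair chain can need exponential time. We know of no earlier determination of the best causal coupling time of a Hebbian network.

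We work at small load, either at high temperature or at low temperature near a stored pattern, with inputs whose overlaps are not too close. Common thermal fields then need a time exponential in $p$ (Theorem~\ref{th:common}), and no coupling that treats the neurons independently has a smaller order of exponent. Our main result (Theorem~\ref{th:causal}) is that the best causal coupling needs the time
\[
\exp\big(N^{o(1)}\,p^3/N^2\big)
\]
above $p=N^{2/3}$, and only $O(\log N)$ steps for $p\le N^{2/3}/\log^2N$. The difficult half is the upper bound, since the coupling must control $2p$ overlaps and the Hamming distance simultaneously. We obtain it from an operator acting on square roots of probabilities. Two ideas are borrowed from quantum theory: the passage from operators to couplings by network flows, due to Aaronson \cite{Aa}, and the use of a reference system to get round a conservation law \cite{AS,BRS}.

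Section~2 defines the model and the couplings. Section~3 treats common thermal fields, and Section~4 arbitrary causal couplings. Section~5 compares the resulting time scales with the relaxation of a single copy, and Section~6 lists what remains open. The technical proofs are collected in three appendices.

\section{The BEG model}

The neurons take values in $\mathcal S=\{-1,0,1\}$. The pattern entries $\xi_j^\mu$, $j\le N$, $\mu\le p=\alpha N$, are independent. They equal $\pm1$ with probability $a/2$ each and $0$ otherwise, where $0<a<1$. With $\tilde a=a(1-a)$ and $\eta_j^\mu=((\xi_j^\mu)^2-a)/\tilde a$, the couplings are
\[
J_{ij}=\frac1{a^2N}\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad K_{ij}=\frac1N\sum_\mu\eta_i^\mu\eta_j^\mu\quad(i\ne j),\qquad J_{jj}=K_{jj}=0 .
\]
For $s\in\mathcal S$ and $x\in\mathcal S^N$ put
\[
X_j(s)=\big(s\,\xi_j^\mu/a,\ s^2\eta_j^\mu\big)_{\mu\le p}\in\R^{2p},\qquad b_j=X_j(1),\qquad S(x)=\sum_jX_j(x_j).
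\]
The \emph{overlap vector} $S(x)/N$ lists the order parameters $(m^\mu,l^\mu)$ of \cite{BBSV}. The local fields $h_j=\sum_iJ_{ij}x_i$ and $\theta_j=\sum_iK_{ij}x_i^2$ enter through
\[
u_j^x(s)=sh_j+s^2\theta_j=N^{-1}\ip{X_j(s)}{S(x)-X_j(x_j)} .
\]
At temperature $T=1/\beta$, the state following $x$ has law $P^x=\bigotimes_jP_j^x$, where $P_j^x(s)\propto e^{\beta u_j^x(s)}$. Equivalently, neuron $j$ takes the value $s$ that maximizes $u_j^x(s)+\psi_j^s$. The thermal fields $(\psi_j^s)_{s\in\mathcal S}$ are drawn afresh for each neuron and each time step. Their density, given in \cite[Section 3.1]{BBSV}, is that of three independent Gumbel variables of scale $T$ with their mean subtracted.

A \emph{causal coupling} is a joint evolution of two copies in which, given the joint past ending in $(x,y)$, the next states have marginal laws $P^x$ and $P^y$. It is \emph{local} if the $N$ pairs of new neuron values are conditionally independent. Giving both copies the same thermal fields is a local coupling. Let $\tau_\Psi(x,y)$ be the first time by which copies started at $x$ and $y$ have met with probability at least $1/2$ under common thermal fields. Let $\tau_*(x,y)$ be the minimum of the corresponding time over all causal couplings.

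The upper bounds concern inputs in a set $\cN$, in one of two regimes:
\begin{itemize}
\item[(H)] $T>2/\tilde a$, and $\cN=\mathcal S^N$;
\item[(R)] $0<T<T_0(a)$, with $T_0(a)$ sufficiently small, and $\cN$ is the set of states that differ from $\xi^1$ in at most $T^2N$ neurons.
\end{itemize}

\paragraph{Standing assumptions.} The parameters $a$ and $T\in(0,\infty)$ are fixed, $N\to\infty$, $p\to\infty$, and $\alpha\le\alpha_0(a,T)$ with $\alpha_0$ sufficiently small. Positive constants $c,C$ depend only on $a,T$ and may change from line to line. All results hold, simultaneously for all inputs, on the event of Lemma~\ref{le:pat}. We write
\[
L=\log N,\qquad \ell=\log(e/\alpha),\qquad \|v\|_j=\max_s|\ip v{X_j(s)}| .
\]
A set $A$ of neurons is \emph{regular} if $|\sum_{j\in A}t_j\xi_j|^2\ge\frac a2\,p\sum_{j\in A}t_j^2$ for all real $t_j$, where $\xi_j=(\xi_j^\mu)_{\mu\le p}$.

\begin{lemma}\label{le:pat}
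There are $c,C,\gamma_0,r>0$, depending only on $a$, such that the following hold with probability tending to one.
\begin{itemize}
\item[(P1)] $\|N^{-1}\sum_jb_jb_j^{\mathsf T}-\Sigma\|\le C\sqrt\alpha$, where $\Sigma=\E\,b_jb_j^{\mathsf T}$ is diagonal with entries $1/a$ and $1/\tilde a$.
\item[(P2)] $\sum_{j\in A}\|v\|_j^2\le C\big(p+|A|\log(eN/|A|)\big)|v|^2$ for all $v$ and all nonempty $A$.
\item[(P3)] All sets of size at most $\gamma_0p/\ell$ are regular. For each $n\le\gamma_0p$, at most a fraction $e^{-\gamma_0p}$ of the sets of size $n$ are not regular.
\item[(P4)] $N^{-1}\sum_j\cos\ip{b_j}z\le e^{-c|z|^2}+C\sqrt{\alpha L}$ for all $z\in[-2r,2r]^{2p}$.
\item[(P5)] $|S(\xi^1)/N-\mathbf e|\le C\sqrt\alpha$, where $\mathbf e$ has $m^1=l^1=1$ and all other entries zero.
\end{itemize}
\end{lemma}

For a pair $(x,y)$, let $\cD=\{j:x_j\ne y_j\}$ be the damaged set and $D=|\cD|$ the Hamming distance. Put
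\[
\Delta_j=X_j(x_j)-X_j(y_j),\qquad w=S(x)-S(y)=\sum_j\Delta_j,
\]
\[
g_j(s)=u_j^x(s)-u_j^y(s)=N^{-1}\ip{X_j(s)}{w-\Delta_j},\qquad \delta_j=\max_s|g_j(s)| .
\]
Let $d_j$ be the total variation distance between $P_j^x$ and $P_j^y$. We have $|X_j(s)|^2\le Cp$, and (P2) gives $\sum_j\|v\|_j^2\le CN|v|^2$. Hence $|S(x)|\le CN$ and
\begin{gather}
\sum_j\max_su_j^x(s)^2\le CN,\qquad \delta_j\le\|w\|_j/N+C\alpha\mathbf 1_{\cD}(j),\label{eq:basic}\\
\sum_j\delta_j\le C(|w|+\alpha D),\qquad \sum_j\delta_j^2\le C(|w|^2/N+\alpha^2D).\label{eq:sums}
\end{gather}

\begin{lemma}\label{le:resp}
(a) We have $d_j\le2\beta\delta_j$ and $\sum_s\sqrt{P_j^x(s)P_j^y(s)}\ge e^{-\beta^2\delta_j^2/4}$. If $\max_s|u_j^x(s)|\le u_0$, then $d_j\ge ce^{-2\beta u_0}\min(\delta_j,1)$.

(b) For every pair, at least $cN$ neurons satisfy $\max_s|u_j^x(s)|\le C$ and $d_j\ge c|w|/N$.
\end{lemma}

\begin{lemma}\label{le:drift}
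In regime (H) or (R), let $x,y\in\cN$. Then $P^x(\cN)\ge1-e^{-cN}$. Moreover, for all weights $t_j\in[0,1]$,
\[
\Big|\sum_jt_j\sum_s\big(P_j^x(s)-P_j^y(s)\big)X_j(s)\Big|\le\tfrac12|w|+C\alpha\sqrt\ell\,\max(D,p).
\]
\end{lemma}

These three lemmas are proved in Appendix~A. Below, $w'$ and $D'$ denote the values of $w$ and $D$ after one step.

\section{Common thermal fields}

\begin{theorem}\label{th:common}
(a) At every $T\in(0,\infty)$, if $|S(x)-S(y)|\ge p$, then $\tau_\Psi(x,y)\ge e^{cp}$. The same bound holds for every local coupling.

(b) In regime (H) or (R), $\tau_\Psi(x,y)\le e^{Cp}\log N$ for all $x,y\in\cN$.
\end{theorem}

\subsection{Lower bound}

Let $\epsilon>0$ be a small constant. It suffices to show that, under any local coupling, $|w|\ge\epsilon p$ implies $|w'|\ge\epsilon p$ with probability at least $1-Ce^{-cp}$. Until the last line of the proof, constants do not depend on $\epsilon$.

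Take a set $G$ of $\lceil cN\rceil$ neurons as in Lemma~\ref{le:resp}(b). Let $V_j\in\{0,\pm1,\pm2\}$ be the difference between the new values of neuron $j$ in the two copies. For $j\in G$, the event $V_j\ne0$ has probability at least $c\epsilon\alpha$. The events $V_j\le0$ and $V_j\ge0$ each have probability at least $c$, because the first copy takes each value $\pm1$ with probability at least $c$. So the two most likely values of $V_j$ each have probability at least $c\epsilon\alpha$.

We can therefore generate the $V_j$ as follows. Put each $j\in G$ into a set $I$, independently, with probability $c\epsilon\alpha$. For $j\in I$ toss a fair coin between these two values, and for $j\notin I$ use the residual law.

Let $\bar n=\E|I|$, which is of order $\epsilon p$. Then $\bar n/2\le|I|\le2\bar n$ except with probability $2e^{-\bar n/8}$. Given its size, $I$ is a uniform subset of $G$. By (P3), for such sizes it fails to be regular with probability at most $C^{2\bar n}e^{-\gamma_0p}\le e^{-\gamma_0p/2}$.

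Fix a regular $I$ of such a size, and fix all $V_j$ with $j\notin I$. The $m$-components of $w'$ form the vector $\sum_jV_j\xi_j/a$. By regularity, two outcomes of the coins that both give $|w'|<\epsilon p$ differ in at most $8\epsilon^2p$ places, which is at most $|I|/4$ for small $\epsilon$. All such outcomes thus lie in one Hamming ball of radius $|I|/4$. Their probability is at most $e^{-|I|/8}$. Fixing $\epsilon$ proves (a).\qed

\subsection{Upper bound}

We shall twice use the following restart argument. Suppose that a round of at most $n$ steps, started anywhere in $\cN^2$, leads with probability at least $\pi$ to a meeting or to the exit of a copy from $\cN$. Repeat the round $\lceil2/\pi\rceil$ times. By Lemma~\ref{le:drift}, an exit before time $t$ has probability at most $2te^{-cN}$. So the median meeting time is at most $3n/\pi$, provided $n/\pi\le e^{cN/2}$.

Under common thermal fields, a value $s$ that wins by a margin $2\delta_j$ in the first copy also wins in the second. This event has probability at least $e^{-2\beta\delta_j}P_j^x(s)$. Hence neuron $j$ agrees in the two copies with probability at least $e^{-2\beta\delta_j}$. By \eqref{eq:sums} and independence,
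\[
\E D'\le C(|w|+\alpha D),\qquad \E|w'-\E w'|^2\le Cp\,(|w|+\alpha D).
\]
Together with Lemma~\ref{le:drift}, this shows that $Z=|w|+\sqrt\alpha\,D$ satisfies $\E Z'\le\frac34Z+Cp$ on $\cN^2$ when $\alpha_0$ is small. Initially $Z\le CN$. By Markov's inequality, after $CL$ steps
\begin{equation}\label{eq:burn}
\text{with probability at least $1/2$, either an exit has occurred or } Z\le Cp .
\end{equation}
If $Z\le Cp$, the copies meet at the next step with probability at least $e^{-2\beta\sum_j\delta_j}\ge e^{-Cp}$. The restart argument proves (b).\qed

\section{Arbitrary causal couplings}

\begin{theorem}\label{th:causal}
(a) At every $T\in(0,\infty)$, if $|S(x)-S(y)|\ge p$, then
\[
\tau_*(x,y)\ge\frac14\exp\Big(\frac{p^3}{N^2}\,e^{-C\sqrt{\log(eN/p)}}\Big).
\]
(b) In regime (H) or (R), for all $x,y\in\cN$,
\[
\tau_*(x,y)\le\begin{cases}C\log N,& p\le N^{2/3}/\log^2N,\\[2pt] \exp\big(C\,p^3N^{-2}\log^{10}N\big),& p> N^{2/3}/\log^2N.\end{cases}
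\]
\end{theorem}

The origin of the exponent can be described informally. Damage on far fewer than $p$ neurons always shows in the overlaps. Damage on about $p$ neurons can be hidden from them. However, the self-couplings have been removed, so each damaged neuron still feels a field difference of order $\alpha$. The two transition laws then have relative entropy of order $\alpha^2p=p^3/N^2$.

\subsection{Lower bound}

Write $\Lambda=p^3/N^2$. We may assume $\Lambda\ge1$, since the bound is trivial otherwise. Let $k_*=\alpha p\,e^{-C_1\sqrt\ell}$, with $C_1$ large. Call a pair \emph{separated} if $D\ge k_*$ or $|w|\ge p$. We claim that a separated pair has $n$ neurons with $d_j\ge d$, for some $n$ and $d$ such that
\begin{equation}\label{eq:nd}
nd\ge2k_*,\qquad nd^2\ge\Lambda e^{-C\sqrt\ell}.
\end{equation}
If $|w|^2\ge pk_*/2$, this follows from Lemma~\ref{le:resp}(b), because $k_*\le\alpha_0p$.

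Otherwise $D\ge k_*$ and $|w|\le\sqrt\alpha\,p$. The set $\cD$ is not regular, since regularity would give $|w|^2\ge pD/2$. So $D>\gamma_0p/\ell$ by (P3). Choose $A\subset\cD$ of size $\lceil\gamma_0p/\ell\rceil$. By (P2), $\sum_{j\in A}\|v\|_j^2\le Cp|v|^2$. Hence at least half of the neurons of $A$ satisfy
\[
\|w\|_j\le C\sqrt{\alpha\ell}\,p\le p/8,\qquad \max_s|u_j^x(s)|\le C\sqrt\ell .
\]
Singletons are regular, so $|\Delta_j|^2\ge p/2$. For these neurons,
\[
2\delta_j\ge g_j(y_j)-g_j(x_j)=N^{-1}\big(|\Delta_j|^2-\ip{\Delta_j}w\big)\ge\alpha/4 .
\]
Lemma~\ref{le:resp}(a) gives $d_j\ge\alpha e^{-C\sqrt\ell}$ on at least $\gamma_0p/(2\ell)$ neurons, with $C$ independent of $C_1$. This proves \eqref{eq:nd}.

For each of the $n$ neurons choose $E_j\subset\mathcal S$ with $P_j^x(E_j)-P_j^y(E_j)\ge d$. Let $f(\sigma)$ count those with $\sigma_j\in E_j$. Apply Hoeffding's inequality to each marginal separately. Under any coupling, the new states $\sigma,\sigma'$ then satisfy
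\[
D'\ge f(\sigma)-f(\sigma')\ge nd/2\ge k_*,
\]
except with probability $2e^{-nd^2/8}$. Thus the pair stays separated up to time $t$, except with probability $2t\exp(-\Lambda e^{-C\sqrt\ell})$. This proves (a).\qed

\subsection{Upper bound}

If $p>NL^{-5}$, then $p\le L^{10}p^3/N^2$, and (b) follows from Theorem~\ref{th:common}(b). We therefore assume $p\le NL^{-5}$ and set
\[
\bp=\max(p,\,N^{2/3}L^{-2}),\qquad \rho=L\bp/N,\qquad \Gamma=L^6\bp^{\,3}/N^2\ge1 .
\]
Note that $\Gamma=1$ when $p\le N^{2/3}L^{-2}$, and that
\begin{equation}\label{eq:par}
\alpha L\le\rho\le L^{-4},\qquad \rho^2\bp=\Gamma/L^4,\qquad \Gamma L^2\le\bp/L^2 .
\end{equation}
Let $\cB_k$ be the set of pairs with $D\le k$ and $|w|\le\rho k$.

\begin{proposition}\label{pr:step}
In regime (H) or (R), let $\bp L^3\le k\le N$ and $(x,y)\in\cB_k\cap\cN^2$. There is a coupling of $P^x$ and $P^y$ that gives $\cB_{3k/4}$ probability at least $e^{-CL\Gamma}$. If $\Gamma=1$, this probability can be made at least $1-C/L$.
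\end{proposition}

The proof is in Appendix~B. It sets aside a random buffer of at most $k/4$ neurons. On the other neurons, the square root of one law is rotated into that of the other. This changes few neurons, but it adds too much noise to the overlaps. The buffer is used to subtract this noise, so that essentially only the mean drift of Lemma~\ref{le:drift} remains.

To prove (b), form a round as follows. First use common thermal fields for $CL$ steps. By \eqref{eq:burn}, with probability at least $1/2$ there is an exit or the pair lies in $\cB_N$. Next apply Proposition~\ref{pr:step} with $k=N,\frac34N,(\frac34)^2N,\dots$, until $k<\bp L^3$. These $O(L)$ steps all succeed, or produce an exit, with probability at least $e^{-CL^2\Gamma}$. If $\Gamma=1$, this probability is at least $c$.

At that point \eqref{eq:sums} and \eqref{eq:par} give $\sum_j\delta_j^2\le C\rho^2\bp L^3=C\Gamma/L$. By Lemma~\ref{le:resp}(a), a maximal coupling makes the copies meet with probability at least
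\[
\tfrac12\Big(\sum_\sigma\sqrt{P^x(\sigma)P^y(\sigma)}\Big)^2\ge\tfrac12e^{-C\Gamma/L}.
\]
The restart argument gives $\tau_*\le CL$ if $\Gamma=1$, and $\tau_*\le e^{CL^2\Gamma}$ in general. This proves (b).\qed

\section{Comparison of the time scales}

Take $p=N^\gamma$, regime (H) or (R), and inputs in $\cN$ whose overlap vectors are at least $\alpha$ apart. Theorems~\ref{th:common} and~\ref{th:causal} give
\[
\begin{array}{l|cc}
 & 0<\gamma<2/3 & 2/3<\gamma<1\\ \hline
\text{common thermal fields} & \exp\Theta(N^\gamma) & \exp\Theta(N^\gamma)\\
\text{best causal coupling} & O(\log N) & \exp N^{3\gamma-2+o(1)}
\end{array}
\]
Correlating the noise across neurons thus raises the largest number of patterns compatible with synchronization in polynomial time from order $\log N$ to $N^{2/3+o(1)}$.

In regime (H), neither threshold reflects a slowing down of the network itself. Appendix~C shows that a single copy has bounded relaxation time, and mixes in $O(N)$ steps, for all $p\le\alpha_0N$. For $\gamma>2/3$ the law of the state therefore forgets the input long before any causal coupling can merge two trajectories.

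\section{Concluding remarks}

For small load, at high temperature and in low-temperature retrieval, we have found the order of the exponent of the synchronization time under common thermal fields. For the best causal coupling we have found it up to a factor $N^{o(1)}$, and have located the threshold at $N^{2/3}$ patterns.

The logarithmic factors have not been optimized, and we have no upper bounds at intermediate temperatures. Theorem~\ref{th:causal}(a) uses the absence of self-couplings, so the threshold may move if they are kept. Finally, the coupling of Proposition~\ref{pr:step} depends on the current pair of states and is not given by an efficient algorithm. We do not know whether a single random map, applied to all inputs at once, can reach the same threshold.

\appendix

\section{Estimates on the patterns and the local fields}

Besides the inequalities of Hoeffding and Bernstein, we use two standard facts.
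\begin{itemize}
\item[(F1)] Let an $n\times d$ matrix have independent, centred, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-t^2}$, its singular values are within $C(\sqrt d+t)$ of $\sqrt n$ \cite[Theorem 4.6.1]{Ve}.
\item[(F2)] Let $e^{-V}$ be a probability density on an open convex set, with $\nabla^2V\succeq\chi>0$. Then $\Var f\le\chi^{-1}\E|\nabla f|^2$, and every $1$-Lipschitz $f$ satisfies $\Pr(|f-\E f|>t)\le2e^{-\chi t^2/2}$ \cite{Le}.
\end{itemize}

\subsection{Proof of Lemma~\ref{le:pat}}

The vectors $\Sigma^{-1/2}b_j$ satisfy the hypotheses of (F1), and $t=\sqrt p$ gives (P1). For (P2), apply (F1) to the rows in $A$ with $t^2=p+2|A|\log(eN/|A|)$, and take a union bound over $A$. The vectors $X_j(-1)$ are images of the $b_j$ under one fixed reflection, so they obey the same bound.

For fixed $A$ with $|A|\le\gamma_0p$, apply (F1) to the $p$ rows $(\xi_j^\mu/\sqrt a)_{j\in A}$. It shows that $A$ is regular except with probability $2e^{-cp}$. For small $\gamma_0$ there are at most $e^{cp/2}$ sets of size at most $\gamma_0p/\ell$. A union bound and Markov's inequality give the two parts of (P3).

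The coordinates of $b_j$ come in $p$ independent, bounded, nondegenerate pairs. Hence $|\E e^{i\ip{b_j}z}|\le e^{-c|z|^2}$ on $[-2r,2r]^{2p}$ for small $r$. Hoeffding's inequality on a net of mesh $N^{-3}$, which has $e^{CpL}$ points, gives (P4).

Finally, given $\xi^1$, the pairs of coordinates of $S(\xi^1)$ with $\mu\ge2$ are independent and centred. Their second moments are $O(N)$ and their fourth moments are $O(N^2)$. The pair with $\mu=1$ has mean $(N,N)$ and variance $O(N)$. Chebyshev's inequality gives (P5).\qed

\subsection{Proof of Lemma~\ref{le:resp}}

(a) We have $P_j^y\propto P_j^xe^{-\beta g_j}$, which gives $d_j\le2\beta\delta_j$. The sum of square roots equals $\E e^{-\beta g_j/2}/(\E e^{-\beta g_j})^{1/2}$, with expectations under $P_j^x$. Bound the numerator by Jensen's inequality and the denominator by Hoeffding's lemma.

For the last claim, $P_j^x(s)\ge q_0:=e^{-2\beta u_0}/3$. If $d_j\le q_0/2$, then $|\log(P_j^y(s)/P_j^x(s))|\le2d_j/q_0$ for all $s$. Since $g_j(0)=0$, it follows that $\beta\delta_j\le4d_j/q_0$.

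(b) It suffices to find $cN$ neurons with $\delta_j\ge c|w|/N$. Indeed, by \eqref{eq:basic} at most half of them have $\max_s|u_j^x(s)|$ above a large constant, and (a) applies to the rest.

By (P1), $\sum_j\ip{b_j}w^2\ge N|w|^2/2$. By (P2), the set $A$ of neurons with $|\ip{b_j}w|\ge|w|/2$ therefore has at least $c_1N$ elements. If $D\le c_1N/2$, use $A\setminus\cD$. If $|w|\ge C_2p$ with $C_2$ large, use $A$, since $|\ip{b_j}{\Delta_j}|\le Cp$.

In the remaining case, $D>c_1N/2$ and $|w|<C_2p$. Applying (P3) to singletons gives $\sum_j|\Delta_j|^2\ge cpN$. Hence, for small $\alpha_0$,
\[
2\sum_j\delta_j\ge\sum_j\big(g_j(y_j)-g_j(x_j)\big)=N^{-1}\Big(\sum_j|\Delta_j|^2-|w|^2\Big)\ge c\alpha N .
\]
Also $\sum_j\delta_j^2\le C\alpha^2N$ by \eqref{eq:sums}. By the Paley-Zygmund inequality, $cN$ neurons have $\delta_j\ge c\alpha\ge c|w|/(C_2N)$.\qed

\subsection{Proof of Lemma~\ref{le:drift}}

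For $0\le\lambda\le1$, let $\Var_{j,\lambda}$ and $\Cov_{j,\lambda}$ refer to the law proportional to $P_j^ye^{\lambda\beta g_j}$. We first show that
\begin{equation}\label{eq:var}
\beta\sum_j\Var_{j,\lambda}\ip v{X_j}\le\tfrac12N|v|^2 .
\end{equation}
Under any law on $\mathcal S$ we have $\Var(t_1s+t_2s^2)\le t_1^2+t_2^2$. By (P1), the sum of the variances is at most $N(1/\tilde a+C\sqrt\alpha)|v|^2$. This settles regime (H).

In regime (R), take $\alpha_0\le T^2$. In this paragraph $C$ depends only on $a$. For $x\in\cN$, (P2) and (P5) give $|S(x)/N-\mathbf e|\le CT$. By (P2) again, for small $T$ at most $T^2N/4$ neurons have $\|S(x)/N-\mathbf e\|_j>1/8$. The function $s\mapsto\ip{X_j(s)}{\mathbf e}$ is maximal at $s=\xi_j^1$, with a margin of at least $1$. So at all other neurons $u_j^x$ is maximal at $\xi_j^1$, with a margin of at least $1/2$. Each of these takes a value other than $\xi_j^1$ with probability at most $2e^{-\beta/2}\le T^2/4$. Hoeffding's inequality gives $P^x(\cN)\ge1-e^{-T^4N/2}$. Where $u_j^x$ and $u_j^y$ both have this margin, so do their convex combinations, and the variance is at most $8e^{-\beta/2}\|v\|_j^2$. Use (P2) on the at most $T^2N/2$ remaining neurons. The left side of \eqref{eq:var} is then at most $C\beta(e^{-\beta/2}+T^2\log\beta)N|v|^2$, which proves \eqref{eq:var} for small $T$.

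The scalar product of a unit vector $v$ with the vector in the lemma equals
\[
\frac\beta N\int_0^1\sum_jt_j\Cov_{j,\lambda}\big(\ip v{X_j},\ip{w-\Delta_j}{X_j}\big)\,d\lambda .
\]
By \eqref{eq:var} and Cauchy-Schwarz, the part containing $w$ is at most $|w|/2$. By (P2), the rest is at most $C\alpha\sum_{j\in\cD}\|v\|_j\le C\alpha\sqrt\ell\max(D,p)$.\qed

\section{The complete construction of the coupling}

We prove Proposition~\ref{pr:step}, using \eqref{eq:par} throughout.

\subsection{From operators to couplings}

The following is a variant, for contractions, of the flow argument in \cite[Theorem 3]{Aa}.

\begin{lemma}\label{le:flow}
Let $\nu,\nu'$ be laws on a finite set $\Omega$, and let $\mathcal R\subset\Omega^2$. Let $U$ be a complex matrix with $\|U\|\le1$ and $U(\sigma',\sigma)=0$ for $(\sigma,\sigma')\notin\mathcal R$. Put $F_0=|\ip{\sqrt{\nu'}}{U\sqrt\nu}|$. Then some coupling of $\nu$ and $\nu'$ gives $\mathcal R$ probability at least $1-\sqrt{1-F_0^2}\ge F_0^2/2$.
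\end{lemma}

\begin{proof}
Let $\pi$ be the largest probability that a coupling gives to $\mathcal R$. By the max-flow min-cut theorem, there are sets $A,A'$ with $\mathcal R\subset(A\times\Omega)\cup(\Omega\times A')$ and $\nu(A)+\nu'(A')=\pi$. Outside $A'$ we have $U\sqrt\nu=U(\mathbf 1_A\sqrt\nu)$. So the squared norm $s_1$ of this part of $U\sqrt\nu$ is at most $\nu(A)$. With $s_2=\nu'(A')$,
\[
F_0\le\sqrt{s_1(1-s_2)}+\sqrt{(1-s_1)s_2}\le\sqrt{(s_1+s_2)(2-s_1-s_2)}\le\sqrt{1-(1-\pi)^2}.\qedhere
\]
\end{proof}

\subsection{The buffer}

Let $\cH(v)=\{j:\|v\|_j>C_0\sqrt L\,|v|\}$. If $C_0$ is large, (P2) applied to $\cH(v)$ gives
\begin{equation}\label{eq:heavy}
|\cH(v)|\le p/L,\qquad \sum_{j\in\cH(v)}\|v\|_j^2\le Cp|v|^2 .
\end{equation}
Call the neurons of $\cH=\cH(w)\cup\cH(S(y))$ \emph{heavy}, and the others \emph{light}. By (P2) and \eqref{eq:basic},
\begin{equation}\label{eq:heavysum}
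\sum_{j\in\cH}\delta_j^2\le C\rho^2\bp=C\Gamma/L^4 .
\end{equation}
Light neurons have $|u_j^y|\le C\sqrt L$. Let $G$ be the set of light neurons on which $|u_j^x|$ and $|u_j^y|$ are at most $u_0$. Given $\epsilon_0>0$, we can choose the constant $u_0$ so that $|G|\ge(1-\epsilon_0)N$, by \eqref{eq:basic}. The value of $\epsilon_0$ is fixed in Lemma~\ref{le:buffer}.

Let $\mathsf u$ be the uniform law on $\{0,1\}\subset\mathcal S$, and let $\kappa=c_0k/N$ with $c_0\le1/8$ small. For $j\in G$ we can write
\[
P_j^x=\kappa\mathsf u+(1-\kappa)\nu_j,\qquad P_j^y=\kappa\mathsf u+(1-\kappa)\nu_j',\qquad \nu_j(s),\nu_j'(s)\ge c .
\]
For $j\notin G$ put $\nu_j=P_j^x$ and $\nu_j'=P_j^y$. Form the buffer $B$ by including each $j\in G$ independently with probability $\kappa$. Then $P^x$ and $P^y$ are the averages over $B$ of
\[
\nu=\mathsf u^{\otimes B}\otimes\bigotimes_{j\notin B}\nu_j,\qquad \nu'=\mathsf u^{\otimes B}\otimes\bigotimes_{j\notin B}\nu_j' .
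\]
It is enough to couple $\nu$ and $\nu'$ for most $B$.

Let $Q$ be the law on $(-\pi,\pi)^B$ of independent angles $\omega_j$ with density $(1+\cos\omega_j)/2\pi$. It satisfies (F2) with $\chi=1/2$. Define
\[
\cL_\omega(z)=\sum_{j\in B}\cos\big(\omega_j-\ip{b_j}z\big),\qquad z\in\R^{2p}.
\]

\begin{lemma}\label{le:buffer}
Let $\epsilon_0$ be small enough. With probability at least $1-1/N$, the buffer has $|B|\le k/4$ and there is a set $\cE=-\cE$, with $Q(\cE)\ge1-e^{-\bp/L^2}$, that has the following property. For $\omega\in\cE$, the function $\cL_\omega$ has a unique maximizer $z^*(\omega)$ on $[-2r,2r]^{2p}$, and $|z^*(\omega)|^2\le C\bp/k$. The map $z^*$ is odd and $C\sqrt{L/k}$-Lipschitz on $\cE$.
\end{lemma}

\begin{proof}
The bound $|B|\le k/4$ fails with probability at most $e^{-ck}$. When it holds, (P2) shows that the matrix with rows $b_j$, $j\in B$, has norm at most $C\sqrt{kL}$. For a small constant $\epsilon_1\le r$, let $\cE$ be the set of $\omega$ such that
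\begin{itemize}
\item[(i)] $-\nabla^2\cL_\omega(z)\succeq ck$ for $|z|\le\epsilon_1$;
\item[(ii)] $\cL_\omega(z)<\cL_\omega(0)$ for $z\in[-2r,2r]^{2p}$ with $|z|\ge\epsilon_1$;
\item[(iii)] $|\nabla\cL_\omega(0)|\le C\sqrt{k\bp}$.
\end{itemize}
This set is symmetric, because $\cL_{-\omega}(z)=\cL_\omega(-z)$. We bound the probability of failure jointly in $B$ and $\omega$. Put $t_j=\ip{b_j}z$, and note that $\E\cos(\omega_j-t_j)=\frac12\cos t_j$.

For (i), fix $|z|\le\epsilon_1$ and a unit vector $v$, and consider $\sum_{j\in B}\cos(\omega_j-t_j)\ip{b_j}v^2$. By \eqref{eq:heavy}, the terms with $j\in\cH(v)$ contribute at least $-Cp$. The sum $Y$ of the other terms has mean
\[
\E Y=\frac\kappa2\sum_{j\in G\setminus\cH(v)}\cos t_j\,\ip{b_j}v^2 .
\]
At most $(\epsilon_0+\alpha+C\epsilon_1^2)N$ neurons lie outside $G\setminus\cH(v)$ or have $|t_j|>1$. So (P1) and (P2) give $\E Y\ge\kappa N/16$ when $\epsilon_0$ and $\epsilon_1$ are small. The summands of $Y$ are independent and bounded by $CL$, and $\Var Y\le C\kappa NL$. By Bernstein's inequality, $Y\ge\kappa N/32$ except with probability $e^{-ck/L}$. A net of mesh $N^{-3}$ in $(z,v)$ has $e^{CpL}$ points, and $k\ge\bp L^3$. Hence (i) fails with probability at most $e^{-\bp}$.

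For (ii), property (P4) shows that $\cL_\omega(0)-\cL_\omega(z)$ has mean at least
\[
\tfrac12\kappa N\big(1-e^{-c\epsilon_1^2}-C\sqrt{\alpha L}-2\epsilon_0\big)\ge c\kappa N,
\]
once $\epsilon_0$ is small in terms of $\epsilon_1$. Bernstein's inequality and a net again bound the probability of failure by $e^{-\bp}$.

For (iii), fix $B$ with $|B|\le k/4$. The function $\omega\mapsto|\sum_{j\in B}b_j\sin\omega_j|$ has mean at most $C\sqrt{k\bp}$ and is $C\sqrt{kL}$-Lipschitz. By (F2), (iii) fails with probability at most $2e^{-c\bp/L}$. Markov's inequality in $B$ now gives the stated probabilities.

For $\omega\in\cE$, (ii) places the maximum inside the ball of radius $\epsilon_1$. By (i) the maximizer is unique and is a critical point, and (iii) gives the bound on $|z^*|$. Uniqueness implies oddness. For $\omega,\omega'\in\cE$ and $z'=z^*(\omega')$, (i) gives
\[
ck\,|z^*(\omega)-z'|\le|\nabla\cL_\omega(z')-\nabla\cL_{\omega'}(z')|\le C\sqrt{kL}\,|\omega-\omega'| .\qedhere
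\]
\end{proof}

From now on, $B$ is fixed as in Lemma~\ref{le:buffer}. We also need a probability density $q$ on $\R^{2p}$ such that
\begin{equation}\label{eq:q}
\int e^{i\ip\zeta v}q(\zeta)\,d\zeta=0\quad\text{for }|v|>\rho k/10,\qquad \int_{|\zeta|_\infty>r/2}q(\zeta)\,d\zeta\le e^{-c\Gamma L^2}.
\end{equation}
Put $R=\rho k/20$ and $s_0=R/(4\sqrt{\bp})$. Let $q$ be the normalized squared modulus of the Fourier transform of $e^{-|v|^2/4s_0^2}\,\mathbf 1_{|v|\le R}$. The first property holds because the characteristic function of $q$ is the autocorrelation of this function. The cut-off removes at most a fraction $e^{-\bp}$ of the squared norm. Without it, $q$ would be Gaussian with variance $1/(4s_0^2)$ in each coordinate. Since $s_0^2\ge c\rho^2\bp L^6=c\Gamma L^2$, Plancherel's theorem gives the second property.

For $\omega\in(\R/2\pi\mathbb Z)^B$ and $\zeta\in\R^{2p}$, let $\hat z(\omega,\zeta)$ be the lexicographically first maximizer of $\cL_\omega$ on the cube $\zeta+[-r,r]^{2p}$. Writing $b\zeta=(\ip{b_j}\zeta)_{j\in B}$, we have
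\begin{equation}\label{eq:equiv}
\hat z(\omega+b\zeta,\zeta)=\hat z(\omega,0)+\zeta .
\end{equation}
If $\omega\in\cE$ and $|\zeta|_\infty\le r/2$, then $\hat z(\omega,\zeta)=z^*(\omega)$.

\subsection{Rotations outside the buffer}

For $j\notin B$ let $\varphi_j=\sqrt{\nu_j}$ and $\varphi_j'=\sqrt{\nu_j'}$, which are unit vectors of $\R^3$. For light $j$, let $A_j$ be the real antisymmetric generator of the shortest rotation from $\varphi_j$ to $\varphi_j'$, so that $e^{A_j}\varphi_j=\varphi_j'$. For heavy $j$ put $A_j=0$.

Lemma~\ref{le:resp}(a), together with $\nu_j(s)\ge c$ on $G$, shows that $\varepsilon_j:=\|A_j\|\le C\delta_j$. In particular $\varepsilon_j\le C(\sqrt L\rho k/N+\alpha\mathbf 1_\cD(j))$. By \eqref{eq:sums} and (P2),
\begin{equation}\label{eq:eps}
\sum_j\varepsilon_j\le C\rho k,\qquad \max_j\varepsilon_j\le C\sqrt L\rho,\qquad \sum_j\varepsilon_j\|v\|_j^2\le C\sqrt L\,\rho k\,|v|^2 .
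\end{equation}
Let $H_j(z)$ be the diagonal matrix with entries $H_{j,s}=\ip z{X_j(s)}$. For complex $\lambda$, define $M(\lambda)\in\mathbb C^{2p}$ and $\mathcal G(\lambda,z)$ by
\begin{align*}
\ip z{M(\lambda)}&=\sum_{j\notin B}\varphi_j^{\mathsf T}\big(e^{-\lambda A_j}H_je^{\lambda A_j}-H_j\big)\varphi_j\qquad(z\in\R^{2p}),\\
\mathcal G(\lambda,z)&=e^{-i\ip z{M(\lambda)}}\prod_{j\notin B}\varphi_j^{\mathsf T}e^{-\lambda A_j}e^{iH_j}e^{\lambda A_j}e^{-iH_j}\varphi_j .
\end{align*}
For real $\lambda$ we have $|\mathcal G|\le1$. The vector $M(1)$ is the total change in the mean of $X_j$ over the light neurons outside $B$. Lemma~\ref{le:drift} therefore gives
\begin{equation}\label{eq:M}
|M(1)|\le(1-\kappa)^{-1}\big(\tfrac12\rho k+C\alpha\sqrt\ell\,k\big)\le0.6\,\rho k .
\end{equation}

We claim that for $|\lambda|\le4$,
\begin{equation}\label{eq:exp}
\mathcal G(\lambda,z)=\exp\Big(i\lambda\Phi(z)+O\Big(\sum_j\varepsilon_j^2\|z\|_j^2\Big)\Big),
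\end{equation}
where $\Phi=\sum_j\Phi_j$ and
\[
\Phi_j(z)=\sum_{s,s'}\varphi_j(s)\varphi_j(s')A_j(s,s')\big[\sin(H_{j,s}-H_{j,s'})-(H_{j,s}-H_{j,s'})\big].
\]
To see this, consider the $j$th factor of the product on the disc $|\lambda|\le1/(10\varepsilon_j)$. It is within $1/4$ of $1$. Its logarithm is analytic in $\lambda$, vanishes at $H_j=0$, and has second derivatives in the real entries of $H_j$ bounded by an absolute constant. The term linear in $H_j$ is $i$ times the $j$th summand of $\ip z{M(\lambda)}$. After subtracting it, the remainder is bounded by $C\|z\|_j^2$ on the disc and vanishes at $\lambda=0$. Its $\lambda$-derivative at $0$ is $i\Phi_j$, because the cosine terms cancel by antisymmetry of $A_j$. Cauchy's estimate gives \eqref{eq:exp}.

The function $\Phi$ is real and odd, and $|\ip v{\nabla\Phi(z)}|\le C\sum_j\varepsilon_j\|z\|_j\|v\|_j$. On the ball $|z|^2\le C\bp/k$, Cauchy-Schwarz and \eqref{eq:eps} give
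\begin{equation}\label{eq:even}
\sum_j\varepsilon_j^2\|z\|_j^2\le C\Gamma/L^3,\qquad |\nabla\Phi(z)|\le C\rho\sqrt{Lk\bp}\,.
\end{equation}
Thus $\Phi\circ z^*$ is odd on $\cE$, with Lipschitz constant at most $CL\rho\sqrt{\bp}=C\sqrt\Gamma/L$. Extend it to $(-\pi,\pi)^B$ with the same Lipschitz constant, and take the odd part. The resulting function has mean zero under $Q$, so (F2) yields
\begin{equation}\label{eq:phase}
\E_Q\big[\Phi(z^*)^2;\cE\big]\le C\Gamma/L^2,\qquad Q\big(\cE\cap\{|\Phi(z^*)|>\Gamma\}\big)\le2e^{-c\Gamma L^2}.
\end{equation}

\subsection{The operator}

Fix $\lambda\in[0,1]$, and let $\Omega=\{0,1\}^B\times\mathcal S^{B^c}$. For a matrix $V$ indexed by $\mathcal S^{B^c}$, define a matrix indexed by $\Omega$ by
\[
U[V](\sigma',\sigma)=V(\sigma'_{B^c},\sigma_{B^c})\;\E\exp\Big(i\ip{\sigma'_B-\sigma_B}\omega+i\Big\langle\hat z,\sum_{j\notin B}\big(X_j(\sigma_j')-X_j(\sigma_j)\big)-M(\lambda)\Big\rangle\Big).
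\]
Here $\omega$ is \emph{uniform} on the torus, $\zeta$ is independent with density $q$, and $\hat z=\hat z(\omega,\zeta)$.

\emph{Norm.} For a function $f$ on $\Omega$, put $\hat f(\omega)=\sum_{\sigma_B}e^{-i\ip{\sigma_B}\omega}f(\sigma_B,\cdot)$. Let $W=\bigotimes_{j\notin B}e^{iH_j(\hat z)}$, which is unitary. Then
\begin{equation}\label{eq:form}
\ip{f'}{U[V]f}=\E\Big[e^{-i\ip{\hat z}{M(\lambda)}}\big\langle\hat f'(\omega),\,WVW^{-1}\hat f(\omega)\big\rangle\Big].
\end{equation}
By Cauchy-Schwarz and Parseval's identity, $\|U[V]\|\le\|V\|$.

\emph{Overlaps.} Substitute $\omega\to\omega+b\zeta$ in the definition and use \eqref{eq:equiv}. Since $X_j(\sigma_j)=\sigma_jb_j$ on the buffer, the expectation factorizes. The factor depending on $\zeta$ is
\[
\int e^{i\ip\zeta{S(\sigma')-S(\sigma)-M(\lambda)}}q(\zeta)\,d\zeta .
\]
By \eqref{eq:q}, the matrix entry vanishes unless $|S(\sigma')-S(\sigma)-M(\lambda)|\le\rho k/10$.

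\emph{Hamming distance.} Take the orthogonal matrix $V=\bigotimes_{j\notin B}\big(I+(e^{\lambda A_j}-I)\big)$ and expand the product. Let $\tilde V$ be the sum of the terms with at most $k/2$ factors $e^{\lambda A_j}-I$. By \eqref{eq:eps},
\[
\|V-\tilde V\|\le\sum_{n>k/2}\frac{(C\rho k)^n}{n!}\le e^{-k}.
\]
Hence $U=U[\tilde V]/(1+e^{-k})$ is a contraction within $2e^{-k}$ of $U[V]$. Its entries vanish outside the set $\mathcal R_\lambda$ of pairs that differ in at most $3k/4$ neurons and satisfy $|S(\sigma')-S(\sigma)-M(\lambda)|\le\rho k/10$.

\emph{Amplitude.} Let $\nu^\lambda$ be obtained from $\nu'$ by replacing $\varphi_j'$ with $e^{\lambda A_j}\varphi_j$ at the light neurons outside $B$. These vectors have nonnegative entries, and $\nu^1=\nu'$. Apply \eqref{eq:form} to $\sqrt\nu$ and $\sqrt{\nu^\lambda}$. The buffer contributes the weight $\prod_{j\in B}(1+\cos\omega_j)$, which turns the uniform law into $Q$. Therefore
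\begin{equation}\label{eq:amp}
\big\langle\sqrt{\nu^\lambda},U[V]\sqrt\nu\big\rangle=\Big(\prod_{j\in\cH}\ip{\varphi_j'}{\varphi_j}\Big)\,\E_{Q\otimes q}\,\mathcal G(\lambda,\hat z).
\end{equation}
By \eqref{eq:heavysum} and Lemma~\ref{le:resp}(a), the product over $\cH$ is at least $e^{-C\Gamma/L^4}$.

\subsection{End of the proof}

Let $F(\lambda)$ be the expectation of $\mathcal G(\lambda,\hat z)$ under $Q\otimes q$, restricted to the event
\[
\omega\in\cE,\qquad |\zeta|_\infty\le r/2,\qquad |\Phi(z^*(\omega))|\le\Gamma .
\]
By Lemma~\ref{le:buffer}, \eqref{eq:q} and \eqref{eq:phase}, this event fails with probability at most $Ce^{-c\Gamma L^2}$. For $\lambda\in[0,1]$, the full expectation in \eqref{eq:amp} thus differs from $F(\lambda)$ by at most this amount.

Suppose first that $\Gamma=1$, and take $\lambda=1$. Equations \eqref{eq:exp}--\eqref{eq:phase} give $\operatorname{Re}F(1)\ge1-C/L^2$. By \eqref{eq:amp} and Lemma~\ref{le:flow}, some coupling of $\nu$ and $\nu'$ gives $\mathcal R_1$ probability at least $1-C/L$. By \eqref{eq:M}, $\mathcal R_1\subset\cB_{3k/4}$.

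For general $\Gamma$, the phase $\Phi$ could make $F(1)$ vanish, so we move $\lambda$ slightly. The function $F$ is entire and $F(0)\ge1/2$. By \eqref{eq:exp} and \eqref{eq:even}, $|F|\le e^{C\Gamma}$ on $|\lambda|\le4$. Let $F_n$ be the polynomial of degree at most $n$ that interpolates $F$ at $n+1$ equally spaced nodes $\lambda_i$ spanning $[1-N^{-5},1]$. Hermite's remainder formula on the circle $|\lambda|=4$ gives
\[
|F(0)-F_n(0)|\le e^{C\Gamma}3^{-n}\le1/4
\]
for a suitable $n$ of order $\Gamma$. Lagrange's formula gives
\[
|F_n(0)|\le\frac{(2nN^5)^n}{n!}\max_i|F(\lambda_i)|\le(2eN^5)^n\max_i|F(\lambda_i)| .
\]
So some node $\lambda$ has $|F(\lambda)|\ge e^{-CL\Gamma}$. This dominates the errors $Ce^{-c\Gamma L^2}$ and $2e^{-k}$. By \eqref{eq:amp} and Lemma~\ref{le:flow}, some coupling of $\nu$ and $\nu^\lambda$ gives $\mathcal R_\lambda$ probability at least $e^{-CL\Gamma}$.

It remains to replace $\nu^\lambda$ by $\nu'$. At light neurons $\varphi_j'(s)\ge e^{-C\sqrt L}\ge1/N$, while $|e^{\lambda A_j}\varphi_j-\varphi_j'|\le N^{-5}$. Hence $\nu^\lambda\le2\nu'$ and $|M(\lambda)-M(1)|\le1$. Half of the coupling just found therefore has marginals dominated by $\nu$ and $\nu'$, and it can be completed to a coupling of these two laws. Since $\rho k\ge N^{1/3}$, \eqref{eq:M} shows that $\mathcal R_\lambda\subset\cB_{3k/4}$.

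In both cases, averaging over $B$ gives the coupling of $P^x$ and $P^y$ asserted in Proposition~\ref{pr:step}.\qed

\section{Relaxation of one copy at high temperature}

We adapt the argument of Bauerschmidt and Bodineau \cite{BB}. Let $W=J\oplus K$, $\phi(x)=((x_j)_j,(x_j^2)_j)$ and $\chi=\beta\|W\|$. In regime (H), (P1) gives $2\chi\le1-c$. The dynamics $P$ is reversible, and two consecutive stationary states $(x,y)$ have law proportional to $\exp(\beta\ip{\phi(x)}{W\phi(y)})$. Put
\[
Y=(\phi(x),\phi(y)),\qquad A=\beta\begin{pmatrix}0&W\\W&0\end{pmatrix}+\chi I,\qquad 0\preceq A\preceq2\chi .
\]
Let $g$ be $A^{1/2}Y$ plus an independent standard Gaussian vector. Given $g$, all $2N$ neurons are independent, so $\Cov(Y|g)\preceq I$. The density of $g$ therefore satisfies (F2) with constant $1-2\chi$. For $f=f(x)$ we have
\[
|\nabla_g\E(f|g)|^2=|A^{1/2}\Cov(Y,f|g)|^2\le2\chi\Var(f|g).
\]
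Since $x$ and $y$ are independent given $g$, it follows that
\[
(1-2\chi)\Var f\le\E\Var(f|g)=\E\Var(f|g,y)\le\E\Var(f|y)=\Var f-\Var Pf .
\]
Thus $\Var Pf\le2\chi\Var f$, and the relaxation time is bounded. Every stationary probability is at least $e^{-CN}$, so the total variation mixing time is $O(N)$.

\end{document}
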